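\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LP}{\mathsf{LP3}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Sharp Slack Bounds for Linear Rewards in Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward model that is linear in fixed features cannot always respect the unanimous or majority preferences of its annotators. \citet{nasipuri2026} restore Pareto Optimality and Pairwise Majority Consistency, with margin $\eta$, by giving each of the $m$ candidates an additive slack. Their linear program minimizes the total slack plus $\lambda$ times the margin shortfall of the linear part. The ratio between their upper and lower bounds on the slack is unbounded as $\lambda$ and the feature diameter grow. We determine the worst-case slack up to an additive $5\eta m$, for every $\lambda$ and every feature dimension $d$. It is asymptotic to $(1+\lambda)\eta m^2/4$ when $\lambda\ll m$ and to $\eta m^3/16$ when $\lambda\gg m$. Cubic slack occurs with only three voters if Condorcet cycles are broken by sorting on in-degree, as in their algorithm. For any odd number of voters, a polynomial-time repair of this ordering keeps all the axioms and bounds the slack by $\frac{1+2\lambda}{1+\lambda}\eta\lfloor m^2/4\rfloor<\eta m^2/2$, whatever the features. The factor $\frac{1+2\lambda}{1+\lambda}$ is optimal for every $\lambda$. Finally, quadratic slack is unavoidable for every choice of features when $d=o(m)$: almost every ranking needs $(1-o(1))\eta m^2/4$.
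\end{abstract}

\section{Introduction}

Language models are commonly aligned by fitting a reward to human comparisons \citep{christiano2017}. Since annotators disagree, the fitting procedure is a voting rule, and it can be tested against the axioms of social choice. \citet{ge2024} show that the usual loss-based rules for linear rewards fail two basic tests. They can reverse a unanimous preference, violating Pareto Optimality (PO). They can also reverse a pair in a consistent majority ranking, violating Pairwise Majority Consistency (PMC).

\citet{nasipuri2026} enforce both axioms by correcting the linear reward separately at each candidate. These corrections cannot be evaluated on unseen responses. Their total size is thus the distance between the reward that satisfies the axioms and the reward that is deployed. How large can this distance be, and what makes it large? We answer the first question up to a lower-order term. For the second, we find that the feature diameter can raise the worst-case order only when some retained comparisons are linked by paths of three or more steps and by no shorter path.

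\subsection{The Relaxed Linear Model \citep{nasipuri2026}}

There is a set $\gC$ of $m$ \emph{candidates} with distinct features $x_a\in\R^d$. A parameter $\theta\in[-1,1]^d$ gives the linear reward $r_\theta(a)=\langle\theta,x_a\rangle$, and a \emph{slack} $\eps\in\R^{\gC}$ gives the relaxed reward $r_\theta+\eps$. The voters' rankings yield an acyclic set $\gP$ of pairs, which the relaxed reward must separate with margin $\eta>0$. The program $\LP$, recalled in Section~\ref{sec:prelim}, minimizes $\|\eps\|_1$ plus $\lambda\ge0$ times the total amount by which $r_\theta$ alone misses these margins.

Write
\[
q(m):=\lfloor m^2/4\rfloor,\qquad \Delta:=\max_{(a,b)\in\gP}\|x_a-x_b\|_2 .
\]
The main quantitative result of \citet[Theorem~2]{nasipuri2026} is that an optimal slack $\eps^*_\lambda$ satisfies
\begin{equation}\label{eq:old}
\|\eps^*_\lambda\|_1\le \eta\,q(m)+\min\big\{\lambda\eta|\gP|,\ \Delta\sqrt d\,q(m)\big\},
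\end{equation}
and that $\|\eps^*_\lambda\|_1\ge\frac{\eta}{2}q(m)$ on certain instances with $\Delta\sqrt d\le\eta/2$. In those instances the features nearly coincide. For well-separated features, a small margin and a large $\lambda$, the two bounds are far apart.

\begin{example}
In Examples 2 and 3 of \citet{nasipuri2026}, one voter ranks four candidates whose scalar features, from best to worst, are $-1,-2,60,-3$. With $\eta=1$ and $\lambda=30$ the optimal slack is about $4.95$, while \eqref{eq:old} gives $184$. Theorem~\ref{thm:twostep} below gives less than $8$, and does so for all $\lambda$ and all features.
\end{example}

\subsection{Our Contributions}

(i) We find the worst-case slack of $\LP$. Up to an additive $O(\eta m)$ with an absolute constant, it equals
\[
\eta\,q(m)+\eta\max_{1\le k\le m/2}\ \frac{\lambda k}{\lambda+k}\,\big(q(k)+q(m-k)\big)
\]
(Theorem~\ref{thm:main}). If the diameter is also restricted to at most $\Delta$, the worst case has order $\eta m^2(1+\min\{\lambda,\,m,\,\Delta\sqrt d/\eta\})$ (Corollary~\ref{cor:rates}).

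(ii) We show that the method used to break Condorcet cycles matters. With the in-degree ordering of \citet{nasipuri2026}, three voters can force slack $\Omega(\eta m^2\min\{\lambda,m\})$ (Proposition~\ref{prop:indegree}).

(iii) For an odd number of voters, we repair the ordering by local search. The repair keeps every axiom and does not reduce the number of retained majority pairs. Afterwards,
\[
\|\eps^*_\lambda\|_1\le\frac{1+2\lambda}{1+\lambda}\,\eta\,q(m)<\frac{\eta m^2}{2}
\]
for all $\lambda$, $\Delta$ and $d$. Unanimous profiles come within $2\eta m$ of the first bound (Theorem~\ref{thm:twostep}).

(iv) We extend the lower bound from specially chosen features to all features. Some ranking always needs slack $\eta(m^2-(d+1)^2)/4$, and this value is exact for the best features when $m-d$ is odd and $\lambda=0$. If $d=o(m)$, almost every ranking needs $(1-o(1))\eta m^2/4$ (Theorem~\ref{thm:features}).

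\subsection{Related Work}

\citet{ge2024} introduce linear social choice, and \citet{hollender2026} extend the failure of loss-based rules to polynomial rewards. \citet{dong2026} study how the richness of a representation affects the rationalizability of preferences. The closest work is \citet{nasipuri2026}. The model, the program, the bound $\eta q(m)$ at $\theta=0$, and the reading of dual variables as flows on the majority graph are theirs. We know of no earlier improvement of \eqref{eq:old}.

Several of our tools come from other areas. Matching duality for the $\ell_1$ distance to monotonicity is used, for example, by \citet{aliakbarpour2019}. \citet{bhattacharyya2012}, building on \citet{dodis1999}, show that violated edges control the Hamming distance to monotonicity when comparable vertices are at most two steps apart. They also note that with three steps a single edge can be a bottleneck. Both observations guide our proofs; we need a weighted version of the first with constant exactly one. Our repair step is the classical local search for median orders of tournaments \citep{havet2000}. The extreme-point argument in Theorem~\ref{thm:features}(i) is the one used by Pietsch and by Stesin for widths of the cube \citep[see][]{pinkus1985}. Theorem~\ref{thm:features}(ii) relies on the permanent inequality of \citet{carlen2006}.

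\section{Social Choice Axioms and the Linear Program}\label{sec:prelim}

A \emph{profile} lists a strict ranking of $\gC$ for each of $n$ voters. Let $w_{a\succ b}$ be the fraction of voters who prefer $a$ to $b$, and let
\[
\gU:=\{(a,b):w_{a\succ b}=1\},\qquad \gM:=\{(a,b):w_{a\succ b}>\tfrac12\}.
\]
We view sets of pairs as directed graphs on $\gC$. For odd $n$, the graph $\gM$ is a tournament.

\begin{definition}[Axioms]
A reward satisfies PO if it strictly respects each pair of $\gU$. It satisfies PMC if it strictly respects each pair of $\gM$ whenever $\gM$ is acyclic. It is Condorcet consistent if a candidate who beats all others in $\gM$ receives the unique highest reward.
\end{definition}

Condorcet consistency implies majority consistency, which asks that a candidate ranked first by a majority come first. Following \citet{nasipuri2026}, a \emph{constraint family} is an acyclic set $\gP=\gM\setminus\gF$, where the deleted set $\gF$ avoids $\gU$ and is empty if $\gM$ is acyclic. We assume $\gP\neq\emptyset$. Their program is
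\begin{align*}
(\LP)\qquad \min_{\theta,\eps,u}\quad&\|\eps\|_1+\lambda\sum_{(a,b)\in\gP}u_{ab}\\
\text{subject to}\quad&\langle\theta,x_a-x_b\rangle+\eps_a-\eps_b\ge\eta&&\forall(a,b)\in\gP,\\
&u_{ab}\ge\eta-\langle\theta,x_a-x_b\rangle,\quad u_{ab}\ge0&&\forall(a,b)\in\gP,\\
&\|\theta\|_\infty\le1 .
\end{align*}
The case $\lambda=0$ is their $\mathsf{LP2}$. For $z\in\R^{\gC}$, put
\begin{align*}
c(z)&:=\min\{\|\eps\|_1:\ (z_a+\eps_a)-(z_b+\eps_b)\ge\eta\ \ \forall(a,b)\in\gP\},\\
H(z)&:=\sum_{(a,b)\in\gP}(\eta-z_a+z_b)_+ .
\end{align*}
Then $\LP$ minimizes $c(r_\theta)+\lambda H(r_\theta)$, and every optimal solution has $\|\eps^*_\lambda\|_1=c(r_{\theta^*})$.

We use three elementary facts. First, $c$ is the $\ell_1$ distance to a fixed set, so $|c(z)-c(z')|\le\|z-z'\|_1$. Second, giving slack $\eta(\frac{m+1}{2}-i)$ to the $i$-th candidate of a topological order shows that $c(0)\le\eta q(m)$. Third, if $v_1,\dots,v_s$ is a directed path in $\gP$, then pairing $v_i$ with $v_{s+1-i}$ shows that every slack feasible for $z$ has
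\begin{equation}\label{eq:chain}
\sum_{i=1}^s|\eps_{v_i}|\ \ge\ \eta\,q(s)+\sum_{i\le s/2}(z_{v_{s+1-i}}-z_{v_i}).
\end{equation}

\section{The Worst-Case Slack via Linear Programming Duality}\label{sec:worst}

The first term of the minimum in \eqref{eq:old} comes from comparing $\theta^*$ with $0$. We compare $\theta^*$ with $s\theta^*$ for $s$ slightly below one. Shrinking a reward helps the pairs that it inverts, and hurts the pairs that it orders correctly with no margin to spare. The two effects are measured by
\[
V(z):=\sum_{(a,b)\in\gP}(z_b-z_a)_+,\qquad
G(z):=\sum_{(a,b)\in\gP:\ 0<z_a-z_b\le\eta}(z_a-z_b).
\]
For $\mu\in\R_{\ge0}^{\gP}$, let $\nu_a(\mu):=\sum_b\mu_{ab}-\sum_b\mu_{ba}$ be the net flow out of $a$. Call $\mu$ a \emph{unit flow} if it is integral and $|\nu_a(\mu)|\le1$ for all $a$. Complete proofs for this section are in Appendix~\ref{app:worst}.

\begin{lemma}[Balance at an optimum]\label{lem:balance}
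Let $\gP$ be acyclic and let $r=r_{\theta^*}$ be the linear part of an optimal solution of $\LP$. There is a unit flow $\mu$ such that, with $D:=\sum_{(a,b)\in\gP}\mu_{ab}(r_b-r_a)$,
\[
\|\eps^*_\lambda\|_1=\eta\|\mu\|_1+D,\qquad \eta\|\mu\|_1\le c(0),\qquad D+\lambda V(r)\le\lambda G(r).
\]
In particular, if $D\le KV(r)$ for some $K>0$, then $\|\eps^*_\lambda\|_1\le c(0)+\frac{\lambda K}{\lambda+K}G(r)$.
\end{lemma}

The quantity $G$ can be bounded without reference to the features. Let $m_1,m_2,\dots$ be the sizes of the weakly connected components of $\gP$, and put $Q:=\sum_iq(m_i)\le q(m)$.

\begin{lemma}[Narrowly separated pairs]\label{lem:cut}
For every $z\in\R^{\gC}$, we have $G(z)\le\eta\min\{|\gP|,Q\}$.
\end{lemma}

The two lemmas already give a bound that is at least as strong as \eqref{eq:old} on every instance.

\begin{proposition}[Instance-wise bound]\label{prop:instance}
Let $\gP$ be acyclic and $K:=\max_i\lfloor m_i/2\rfloor$. Every optimal solution of $\LP$ satisfies
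\[
\|\eps^*_\lambda\|_1\le\eta Q+\min\Big\{\frac{\lambda K}{\lambda+K}\,\eta\min\{|\gP|,Q\},\ \ \Delta\sqrt d\,Q\Big\}.
\]
\end{proposition}

For lower bounds we need a partial converse of Lemma~\ref{lem:balance}, which makes the program choose a prescribed reward.

\begin{lemma}[Forcing a reward]\label{lem:force}
Suppose that $z=0$ or $\lambda(G(z)-V(z))>\|z\|_1$. For every $d\ge1$ and $\xi>0$, there are distinct features in $\R^d$ with $\Delta\sqrt d\le\max_{(a,b)\in\gP}|z_a-z_b|+\xi$ for which every optimal solution of $\LP$ has $\|\eps^*_\lambda\|_1\ge c(z)-\xi$.
\end{lemma}

Let $W(m,d,\lambda)$ be the supremum of $\|\eps^*_\lambda\|_1/\eta$ over all profiles on $m$ candidates, their constraint families, all distinct features in $\R^d$, and all optimal solutions. Rescaling the features shows that it does not depend on $\eta$. With $k$ ranging over integers, define
\[
\Gamma_k:=q(k)+q(m-k),\qquad \Lambda(m,\lambda):=\max_{1\le k\le m/2}\frac{\lambda k}{\lambda+k}\,\Gamma_k .
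\]

\begin{theorem}[Worst-case total slack]\label{thm:main}
For all $m\ge4$, $d\ge1$ and $\lambda\ge0$,
\[
q(m)+\Lambda(m,\lambda)-m\ \le\ W(m,d,\lambda)\ \le\ q(m)+\Lambda(m,\lambda)+4m .
\]
\end{theorem}

\noindent\emph{Proof Sketch.} Suppose a gap wider than $\eta$ splits the rewards into groups of sizes $k$ and $m-k$. At most $k$ units of flow cross the gap, so it contributes at most $k$ times as much to $D$ as to $V$. No pair across the gap contributes to $G$, so $G\le\eta\Gamma_k$. Lemma~\ref{lem:balance} then yields the $k$-th term of $\Lambda$. Narrow gaps near the median can carry more flow, but a random rounding argument shows that they reduce $G$ by enough to compensate. For the lower bound, we join two completely ordered groups by one majority pair and force the program to invert that pair.

\begin{corollary}[Growth rates]\label{cor:rates}
\leavevmode
\begin{enumerate}
\item[(i)] As $m\to\infty$, we have $W\sim(1+\lambda)m^2/4$ if $\lambda/m\to0$, and $W\sim m^3/16$ if $\lambda/m\to\infty$.
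\item[(ii)] For $m\ge4$ and $\rho>0$, the supremum of $\|\eps^*_\lambda\|_1$ over instances with $\Delta\sqrt d\le\rho\eta$ is $\Theta\big(\eta m^2(1+\min\{\lambda,m,\rho\})\big)$, with absolute constants.
\end{enumerate}
\end{corollary}

\paragraph{Comparison with the earlier bound.}
The ceiling in \eqref{eq:old} grows with $\Delta\sqrt d$. Theorem~\ref{thm:main} gives a ceiling that depends on $m$ and $\eta$ alone. Moreover, if comparisons are made only among a bounded number of responses to each prompt, Proposition~\ref{prop:instance} is linear in $m$. The largest experiments of \citet{nasipuri2026} have $500$ prompts, four responses per prompt and $\eta=10^{-5}$. There the right side of \eqref{eq:old} is at least $10$. Since $Q\le2000$ and $K\le2$, Proposition~\ref{prop:instance} gives $0.06$ for every $\lambda$ and every embedding. The mean values they report range from about $0.002$ to $0.013$.

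\section{Keeping the Slack Quadratic}\label{sec:quadratic}

The extremal profiles for Theorem~\ref{thm:main} have many tied pairs. With an odd number of voters there are no ties, and a pair is missing from $\gP$ only if it was deleted to break cycles. This leads to the following question.
\begin{quote}
Can the deleted pairs be chosen efficiently so that the slack is $O(\eta m^2)$ for all features and all $\lambda$?
\end{quote}
Complete proofs for this section are in Appendix~\ref{app:quadratic}.

\subsection{The In-Degree Ordering}

\citet{nasipuri2026} sort the candidates by increasing in-degree, following \citet{coppersmith2010}, and delete the backward pairs. The in-degree of $a$ is either the number of $b$ with $(b,a)\in\gM$ or, in the weighted version, $\sum_{b\ne a}w_{b\succ a}$. Neither version avoids the worst case.

\begin{proposition}[Three voters force cubic slack]\label{prop:indegree}
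Let $m\ge40$, $k=\lfloor m/20\rfloor$, $d\ge1$ and $\lambda\ge1$. There is a three-voter profile with the following property. For either in-degree ordering and any tie-breaking, there are distinct features in $\R^d$ such that every optimal solution of $\LP$ has
\[
\|\eps^*_\lambda\|_1\ge\tfrac12\,\eta k^2\min\{\lambda,2k\}.
\]
\end{proposition}

\subsection{Repairing the Ordering}

In that profile, many paths of length three share their middle pair. Inverting this pair is charged once in $H$, yet it requires slack at the ends of all the paths. The following property excludes such bottlenecks. In the language of \citet{bhattacharyya2012}, it says that $\gP$ is a $2$-transitive-closure spanner.

\begin{definition}[Two-step family]
An acyclic set $\gP$ is \emph{two-step} if, whenever it contains a path from $a$ to $b$, it contains such a path with at most two arcs.
\end{definition}

\begin{lemma}[Repair keeps the axioms]\label{lem:repair}
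Let $\gM$ be a tournament. Starting from any ordering of $\gC$, one can find in polynomial time an ordering with at least as many forward pairs of $\gM$, whose forward pairs form a two-step constraint family $\gP$. For this family, every feasible reward $r_\theta+\eps$ of $\LP$ satisfies PO, PMC, Condorcet consistency and majority consistency.
\end{lemma}

No repair is needed if the tournament is acyclic, or more generally if $\gF$ is a feedback arc set of minimum size.

\begin{theorem}[Sharp bound for two-step families]\label{thm:twostep}
If $\gP$ is two-step, then for all features and all $\lambda\ge0$, every optimal solution of $\LP$ satisfies
\[
\|\eps^*_\lambda\|_1\le\eta\,q(m)+\min\Big\{\frac{\lambda}{1+\lambda}\,\eta\,q(m),\ \ m\Delta\sqrt d\Big\}.
\]
Conversely, for all $m\ge4$, $d\ge1$, $\eta>0$ and $\lambda\ge0$, there are a unanimous profile and distinct features in $\R^d$ for which every optimal solution has
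\[
\|\eps^*_\lambda\|_1\ge\frac{1+2\lambda}{1+\lambda}\,\eta\,q(m)-2\eta m .
\]
\end{theorem}

\noindent\emph{Proof Sketch.} We reroute the flow of Lemma~\ref{lem:balance} along paths of at most two arcs. If two such paths share an arc, we exchange their endpoints. This ends with arc-disjoint paths, so $D\le V$ and the lemma applies with $K=1$. For the lower bound, we use a feature that separates the top half of the ranking from the bottom half but strongly inverts the top two candidates.

\medskip
A unanimous profile has only one constraint family, so no other way of breaking cycles has a better leading constant. After the repair, any margin $\eta\le2/m^2$ keeps the slack below $1$ for all $\lambda$ and all features. To reach a feature-free $O(1)$ bound from \eqref{eq:old}, the margin must also shrink like $1/(\lambda|\gP|)$.

When ties are allowed, Theorem~\ref{thm:main} shows that $\LP$ itself has no such guarantee. A small change to the program restores it: replace $\gP$ by its transitive closure, which is two-step. The feasible relaxed rewards stay the same, and Theorem~\ref{thm:twostep} bounds the slack by $\eta m^2/2$ on every profile. The price is that the linear part is also charged for implied pairs that have no majority of their own.

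\section{Lower Bounds for Arbitrary Features}\label{sec:features}

The lower bounds so far, like that of \citet{nasipuri2026}, choose the features adversarially. We now let a designer choose them, at any scale, before the profile is known. For a ranking $\sigma$, let
\[
L(\sigma):=\min_{\theta\in\R^d}c(r_\theta)
\]
on the profile in which all voters report $\sigma$. There is no bound on $\theta$ here. Hence $L(\sigma)$ is a lower bound on the slack of every method that meets the margins, including $\LP$ for every $\lambda$.

\begin{theorem}[Slack needed by every feature map]\label{thm:features}
Let $m\ge4$, $1\le d\le m-1$ and $k:=d+1$.
\begin{enumerate}
\item[(i)] For all features in $\R^d$, some ranking has $L(\sigma)\ge\eta(m^2-k^2)/4$.
\item[(ii)] For all features in $\R^d$ and $\delta\in(0,1)$, a uniformly random ranking satisfies, with probability at least $1-\delta$,
\[
L(\sigma)\ge\eta\Big(q(m)-17mk\ln\frac{4m}{k}-8m\ln\frac1\delta\Big).
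\]
\item[(iii)] Let $j:=\lfloor(m-d)/2\rfloor$ and $\xi>0$. There are distinct features in $\R^d$ for which $\|\eps^*_0\|_1\le\eta j(m-j)+\xi$ on every unanimous profile, and the average of $\|\eps^*_0\|_1$ over the $m!$ rankings is at most $\eta(1-d/m)q(m)+\xi$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:features}. If $m-d$ is odd, then $j(m-j)=(m^2-k^2)/4$, so (i) cannot be improved. Otherwise $j(m-j)=(m^2-d^2)/4$. Part (iii) also shows that the loss of order $mk\ln(4m/k)$ in (ii) is optimal up to the logarithm. Thus, when $d=o(m)$, no feature map saves a constant fraction of the feature-free cost $\eta q(m)$ on a typical ranking.

\section{Discussion and future work}

We determined the worst-case slack of $\LP$ up to $O(\eta m)$, both for arbitrary profiles and for odd electorates after a repair of the ordering. The feature-free upper bounds in Sections~\ref{sec:worst} and~\ref{sec:quadratic} use linearity in only one place, to know that $sr$ is an available reward for $s\in[0,1]$. They therefore hold for minimizers of $c+\lambda H$ over any reward class closed under such scaling, including polynomials and neural networks with a linear output layer.

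Three questions remain. Can the logarithm in Theorem~\ref{thm:features}(ii) be removed? What is the leading constant in Corollary~\ref{cor:rates}(ii)? And what is the worst-case slack of the integer program of \citet{nasipuri2026}, which counts violated pairs? Our upper bounds do not cover that program, since Lemma~\ref{lem:balance} uses the size of each shortfall.

\appendix

\section{Deferred Proofs from Section~\ref{sec:worst}}\label{app:worst}

Since $\gP$ is acyclic, every nonnegative flow is a sum of path flows from candidates with positive net flow to candidates with negative net flow. For a unit flow, call $a$ a \emph{source} if $\nu_a=1$ and a \emph{sink} if $\nu_a=-1$. The paths can then be taken to carry one unit each, and they match the sources bijectively to the sinks.

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Linear programming duality gives
\begin{equation}\label{eq:dual}
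c(z)=\max\Big\{\sum_{(a,b)\in\gP}\mu_{ab}(\eta-z_a+z_b):\ \mu\ge0,\ |\nu_a(\mu)|\le1\ \forall a\Big\}.
\end{equation}
The feasible region does not depend on $z$, and it is bounded by the path decomposition. The incidence matrix of a directed graph is totally unimodular, so the vertices of the region are integral \citep[Chapter~19]{schrijver1986}. Hence the maximum may be taken over the finitely many unit flows.

It follows that $s\mapsto c(sr)$ is a maximum of finitely many affine functions. A single unit flow $\mu$ therefore attains it on some interval $[s_0,1]$ with $0\le s_0<1$. On this interval, $c(sr)=\eta\|\mu\|_1+sD$. Taking $s=1$ gives the first claim, and \eqref{eq:dual} at $z=0$ gives the second.

A pair with $r_a-r_b\le\eta$ has $s(r_a-r_b)\le\eta$ for all $s\in[0,1]$. A pair with $r_a-r_b>\eta$ has $s(r_a-r_b)>\eta$ for $s$ near $1$. So, for $s<1$ close enough to $1$,
\[
H(sr)-H(r)=(1-s)\sum_{(a,b)\in\gP:\ r_a-r_b\le\eta}(r_a-r_b)=(1-s)\big(G(r)-V(r)\big).
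\]
The parameter $s\theta^*$ is feasible, and optimality of $\theta^*$ gives
\[
0\le(1-s)\big(-D+\lambda G(r)-\lambda V(r)\big).
\]
This is the third claim. Finally, if $D\le KV(r)$, then $(\lambda+K)D\le K(\lambda V(r)+D)\le\lambda KG(r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Let $U$ be uniform on $[0,1)$ and set $Z_a:=\lfloor z_a/\eta+U\rfloor$, so that $\E Z_a=z_a/\eta$. If $0<z_a-z_b\le\eta$, then $Z_a-Z_b\in\{0,1\}$, and the value $1$ has probability $(z_a-z_b)/\eta$. Thus $G(z)/\eta$ is at most the expected number of pairs of $\gP$ whose $Z$-values have opposite parity. This number is at most $|\gP|$. It is also at most $Q$, because a set of $s$ candidates contains at most $q(s)$ unordered pairs of opposite parity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:instance}]
Treating the components separately gives $c(0)\le\eta Q$. Take $r$, $\mu$ and $D$ from Lemma~\ref{lem:balance}. Each component contains at most $K$ source--sink pairs, so $\mu_{ab}\le K$ on every arc, and $D\le KV(r)$. Lemmas~\ref{lem:balance} and~\ref{lem:cut} give the first bound. For the second, $\|\mu\|_1\le Q$ and $|r_a-r_b|\le\|\theta^*\|_2\Delta\le\Delta\sqrt d$ on every arc, so $D\le\Delta\sqrt d\,Q$.
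\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:force}]
First allow equal features, and set $x_a:=(z_a/d,\dots,z_a/d)$. Then $\Delta\sqrt d=\max_{(a,b)\in\gP}|z_a-z_b|$, and the available linear rewards are $sz$ with $s\in[-1,1]$. We claim that every optimal solution has linear part $z$. This is clear if $z=0$. Otherwise, keeping only the pairs with $z_a-z_b\le\eta$ gives
\[
H(sz)\ge\sum_{(a,b)\in\gP:\ z_a-z_b\le\eta}\big(\eta-s(z_a-z_b)\big)=H(z)+(1-s)\big(G(z)-V(z)\big).
\]
Also $c(sz)\ge c(z)-(1-s)\|z\|_1$. By the hypothesis, each $s<1$ has a strictly larger objective than $s=1$, which proves the claim.

Now take distinct features converging to these. The objective is jointly continuous in the features and in $\theta$, and the box is compact. So every limit point of optimal parameters is optimal for the limiting features. Hence all optimal linear parts converge to $z$, and their slacks converge to $c(z)$. Features far enough along the sequence have both required properties.
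\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bound.} Rescale so that $\eta=1$. Take $r$, $\mu$ and $D$ from Lemma~\ref{lem:balance}, and write $G=G(r)$ and $V=V(r)$. It suffices to show that $D\le\Lambda(m,\lambda)+4m$.

Number the candidates so that $r_1\le\dots\le r_m$. For $1\le i<m$, put $\gamma_i:=r_{i+1}-r_i$ and $\kappa_i:=\min\{i,m-i\}$. Let $k_0$ be the largest $\kappa_i$ among indices with $\gamma_i>1$, and let $k_0=0$ if there is no such index. Set
\[
k:=\max\{k_0,2\}\le m/2,\qquad R:=\sum_{i=1}^{m-1}\gamma_i(\kappa_i-k)_+ .
\]

\emph{Step 1: $D\le kV+R$.} Let $N_i:=\sum_{a\le i}\nu_a(\mu)$, and let $e_i$ be the number of arcs of $\gP$ from $\{1,\dots,i\}$ to its complement. Writing each reward difference as a sum of gaps gives
\[
D=\sum_i\gamma_iN_i,\qquad V=\sum_i\gamma_ie_i .
\]
The net flows lie in $[-1,1]$ and sum to zero, so $N_i\le\kappa_i$. If $e_i=0$, then $N_i\le0$. In all cases $N_i\le ke_i+(\kappa_i-k)_+$, and Step 1 follows.

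\emph{Step 2: $G\le\Gamma_{k_0}$ and $G+R/2\le\Gamma_{k_0}+m$.} Split the candidates into two \emph{sides}, of sizes $k_0$ and $m-k_0$, at a gap that defines $k_0$. If $k_0=0$, one side is empty. Round $Z_a:=\lfloor r_a+U\rfloor$ as in Lemma~\ref{lem:cut}. Call an unordered pair \emph{odd} if it lies within one side and its $Z$-values have opposite parity. There are always at most $\Gamma_{k_0}$ odd pairs.

Every pair that contributes to $G$ lies within one side. So the expected number of odd pairs with $|Z_a-Z_b|=1$ is at least $G$. This proves the first inequality.

Call the candidates $k+1,\dots,m-k$ \emph{central}. If there are none, then $R=0$ and we are done. Otherwise they all lie on one side and include the median $o:=\lceil m/2\rceil$. Counting how often each gap occurs gives
\[
R=\sum_{a\text{ central}}|r_a-r_o| .
\]
Rounding preserves weak order, so $t_a:=|Z_a-Z_o|$ has mean $|r_a-r_o|$. A gap between consecutive central candidates has $\kappa_i>k_0$, and hence $\gamma_i\le1$. The $Z$-values of the central candidates therefore form an interval of integers.

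For each central $a$ and each odd integer $\ell$ with $3\le\ell\le t_a$, choose a central $b$ whose $Z$-value is $\ell$ steps from $Z_a$ in the direction of $Z_o$. Then $\{a,b\}$ is an odd pair. Since $t_b<t_a$, the pair determines $a$ and $\ell$, so all these pairs are distinct. Each $a$ gives at least $t_a/2-1$ of them. Thus the expected number of odd pairs with $|Z_a-Z_b|\ge3$ is at least $R/2-m$. Adding the two kinds of odd pairs proves the second inequality.

\emph{Step 3.} Combine the two inequalities of Step 2 with weights $k-2$ and $2$. This gives $kG+R\le k\Gamma_{k_0}+2m$. If $k_0\ne k$, then $k=2$ and $\Gamma_{k_0}\le q(m)=\Gamma_2+m-2$. In either case, $kG+R\le k\Gamma_k+4m$. By Step 1 and Lemma~\ref{lem:balance},
\[
(\lambda+k)D\le\lambda(kV+R)+k\lambda(G-V)=\lambda(kG+R)\le\lambda k\Gamma_k+4\lambda m .
\]
Dividing by $\lambda+k$ gives $D\le\Lambda(m,\lambda)+4m$.

\medskip\noindent
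\textbf{Lower bound.} Fix $1\le k\le m/2$. Let $A=\{a_1,\dots,a_{m-k}\}$ and $B=\{a_{m-k+1},\dots,a_m\}$. Let $\gM$ consist of the pairs $(a_i,a_j)$ with $i<j$ that lie inside $A$ or inside $B$, together with the single pair $(a_{m-k},a_{m-k+1})$. Every asymmetric relation on a finite set is the strict majority relation of some profile \citep{mcgarvey1953}. This relation is acyclic, so $\gP=\gM$.

For $T>0$, let $z$ equal $\eta$ on the first $\lfloor(m-k)/2\rfloor$ members of $A$ and $0$ on the rest of $A$. Let it equal $T$ on the first $\lceil k/2\rceil$ members of $B$ and $T-\eta$ on the rest of $B$. Then
\[
G(z)=\eta\Gamma_k,\qquad V(z)=T,\qquad \|z-T\mathbf 1_B\|_1\le\eta m/2 .
\]
So $\|z\|_1\le kT+\eta m/2$, and Lemma~\ref{lem:force} applies whenever
\[
0<T<T_0:=\eta\,\frac{\lambda\Gamma_k-m/2}{\lambda+k}.
\]
Since $a_1,\dots,a_m$ is a path and $k\le m/2$, inequality \eqref{eq:chain} gives $c(T\mathbf 1_B)\ge\eta q(m)+kT$. Hence $c(z)\ge\eta q(m)+kT-\eta m/2$. If $T_0>0$, letting $T\uparrow T_0$ and $\xi\downarrow0$ yields
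\[
W\ge q(m)+\frac{\lambda k}{\lambda+k}\Gamma_k-m .
\]
If $T_0\le0$, then $\frac{\lambda k}{\lambda+k}\Gamma_k\le\lambda\Gamma_k\le m/2$. The same bound then follows from Lemma~\ref{lem:force} with $z=0$, since $c(0)=\eta q(m)$. Maximizing over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(i) We always have $\Lambda\le\lambda q(m)$. If $\lambda/m\to0$, take $k=\lceil\sqrt{(1+\lambda)m}\,\rceil$. Then $k/m\to0$ and $\lambda/k\to0$, so $\Lambda\ge(1-o(1))\lambda m^2/4$. If $\lambda/m\to\infty$, then $\frac{\lambda k}{\lambda+k}=(1-o(1))k$ uniformly in $k$. The function $p\,(p^2+(1-p)^2)/4$ has derivative $(6p^2-4p+1)/4>0$, so its maximum on $[0,\frac12]$ is $\frac1{16}$. Both claims now follow from Theorem~\ref{thm:main}.

(ii) The upper bound is Proposition~\ref{prop:instance}. For the lower bound, put $w:=\min\{\lambda,m,\rho\}$. If $w<5$, use a unanimous profile and Lemma~\ref{lem:force} with $z=0$.

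Suppose $w\ge5$, and set $k:=\lfloor m/2\rfloor$ and $\tau:=\eta w/40$. By McGarvey's theorem, we may take $\gP=\gM$ to be the disjoint union of a path $v_1,\dots,v_k$ and a complete order on the other $m-k$ candidates. Put $z_{v_i}=(i-1)\tau$. On the complete order, let $z$ be $\eta$ on the first $\lfloor(m-k)/2\rfloor$ candidates and $0$ on the rest. Since $m\ge5$,
\[
G(z)=\eta\,q(m-k)\ge\frac{\eta m^2}{20},\qquad V(z)\le\frac{\eta m^2}{80},\qquad \|z\|_1\le\frac{\eta\lambda m^2}{320}+\frac{\eta m}{2}.
\]
As $\lambda m\ge25$, we get $\lambda(G(z)-V(z))>\|z\|_1$. The largest difference of $z$ along an arc is $\max\{\eta,\tau\}<\rho\eta$. By \eqref{eq:chain}, $c(z)\ge\tau q(k)=\Omega(\eta wm^2)$. Lemma~\ref{lem:force} with small $\xi$ finishes the proof.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:quadratic}}\label{app:quadratic}

\begin{proof}[Proof of Proposition~\ref{prop:indegree}]
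Partition $\gC$ into four ordered blocks: $A=(a_1,\dots,a_{2k})$, $B=(b_1,\dots,b_{2k})$, a block $S$ of size $4k$, and a block $Y$ of size $y:=m-8k\ge12k$. The three rankings, from best to worst, are
\[
Y,B,A,S;\qquad A,S,Y,B;\qquad S,Y,\ b_2,\dots,b_{2k},\ a_{2k},\ b_1,\ a_1,\dots,a_{2k-1}.
\]
Inside each block, the majority follows the order of the block. The majority pairs leaving $A$ are those of $A\times S$ and the pair $(a_{2k},b_1)$. The majority pairs entering $S$ are those of $A\times S$.

Sorting by increasing in-degree is sorting by decreasing number of majority wins. The weighted version sorts by decreasing Borda score, the total number of candidates ranked lower in the three rankings. Direct counting gives the following values.
\begin{center}
\begin{tabular}{lccccc}
\toprule
& member of $S$ & $a_i$, $i<2k$ & $a_{2k}$ & $b_1$ & $b_i$, $i>1$\\
\midrule
Wins & $\ge y+2k$ & $6k-i$ & $4k+1$ & $4k-2$ & $4k-i$\\
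Borda & $\ge2y+6k$ & $y+16k-1-3i$ & $y+12k$ & $12k-3$ & $14k+1-3i$\\
\bottomrule
\end{tabular}
\end{center}
Since $k\ge2$, both scores have the following properties. They strictly decrease along $S$. Every member of $S$ scores strictly more than every member of $A$. For each $i\le k$, they strictly decrease along $a_i,a_{2k},b_1,b_{k+i}$.

Consequently $\gP$ contains all majority pairs inside $S$ and no pair entering $S$. Its only pair leaving $A$ is $(a_{2k},b_1)$. It contains the path $a_i,a_{2k},b_1,b_{k+i}$ for each $i\le k$.

Let $T:=2\eta\lambda k^2/(\lambda+2k)$. Let $z$ be $-T$ on $A$, $\eta$ on the first half of $S$, and $0$ elsewhere. Then $V(z)=T$, $G(z)\ge4\eta k^2$ and $\|z\|_1=2kT+2k\eta$. Therefore
\[
\lambda(G(z)-V(z))-\|z\|_1\ge2\eta k(\lambda k-1)>0 .
\]
The $k$ paths force $|\eps_{a_i}|+|\eps_{b_{k+i}}|\ge T+3\eta$ for each $i\le k$. So $c(z)>kT\ge\frac12\eta k^2\min\{\lambda,2k\}$, and Lemma~\ref{lem:force} gives the features.
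\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Suppose $a$ precedes $b$, but no forward path of at most two arcs leads from $a$ to $b$. Then $(b,a)\in\gM$, and each $v$ between them has at most one of $(a,v)$ and $(v,b)$ in $\gM$. Moving $a$ to just after $b$, or moving $b$ to just before $a$, changes the number of forward pairs by
\[
1+\sum_v\big(1-2\cdot\mathbf 1[(a,v)\in\gM]\big)\qquad\text{or}\qquad1+\sum_v\big(1-2\cdot\mathbf 1[(v,b)\in\gM]\big),
\]
respectively. These numbers sum to at least $2$, so one of the moves is a strict improvement. After at most $\binom m2$ moves, each found in polynomial time, every candidate reaches every later one by at most two forward arcs. The set $\gP$ of forward pairs is then two-step. An ordering with the maximum number of forward pairs admits no move at all.

Consider a deleted pair $(b,a)\in\gM$, where $a$ precedes $b$. There is a $v$ with $(a,v),(v,b)\in\gM$. So the deleted pair lies on a cycle, and $\gP=\gM$ if $\gM$ is acyclic. If $(b,a)$ were unanimous, the majority that prefers $a$ to $v$ would also prefer $b$ to $v$, contradicting $(v,b)\in\gM$. Hence $\gU\subseteq\gP$. A Condorcet winner has no incoming arc, so it comes first in the ordering and all its arcs lie in $\gP$. The margin constraints now give the four axioms.
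\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twostep}]
\textbf{Upper bound.} Take $r$, $\mu$ and $D$ from Lemma~\ref{lem:balance}. Label the candidates $1,\dots,m$ in a topological order of $\gP$. Consider the bijections $f$ from the sources of $\mu$ to its sinks such that each $f(a)$ is reachable from $a$. The path decomposition provides one. For each of them,
\[
D=-\sum_{a\in\gC}\nu_a(\mu)r_a=\sum_{a\text{ source}}(r_{f(a)}-r_a).
\]
Choose $f$ to maximize $\sum_a(f(a)-a)^2$. For each source $a$, choose a path to $f(a)$ with at most two arcs.

We claim that these paths are arc-disjoint. Suppose two of them share an arc $(u,v)$. On each path this arc is first or last. The sources are distinct and so are the sinks. Hence the arc is first but not last on one path, and last but not first on the other. The paths are thus $u,v,b$ and $a,u,v$, with $a<u<v<b$. Sending $u$ to $v$ and $a$ to $b$ instead preserves reachability. It increases the sum of squares by $2(u-a)(b-v)>0$, a contradiction.

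So $D$ is the sum of $r_v-r_u$ over a set of at most $m$ distinct arcs $(u,v)\in\gP$. This gives both $D\le m\Delta\sqrt d$ and $D\le V(r)$. The upper bound follows from Lemma~\ref{lem:balance} with $K=1$, Lemma~\ref{lem:cut}, and $c(0)\le\eta q(m)$.

\medskip\noindent
\textbf{Lower bound.} Let all voters rank $a_1\succ\dots\succ a_m$, and put $h:=\lfloor m/2\rfloor\ge2$. For $T>0$, let $z$ be $\eta$ on $a_1,\dots,a_h$ and $0$ elsewhere, except that $z_{a_2}=\eta+T$. Only $(a_1,a_2)$ is inverted, and
\[
V(z)=T,\qquad G(z)\ge\eta(h-1)(m-h),\qquad\|z\|_1=T+\eta h .
\]
Lemma~\ref{lem:force} applies for $0<T<T_0$, where
\[
T_0:=\eta\,\frac{\lambda(h-1)(m-h)-h}{1+\lambda}\ \ge\ \eta\Big(\frac{\lambda}{1+\lambda}q(m)-(m-h)\Big).
\]
Apply \eqref{eq:chain} to the paths $a_1,a_2$ and $a_3,\dots,a_m$. Since $q(m-2)=q(m)-m+1$,
\[
c(z)\ge(\eta+T)+\eta\,q(m-2)-\eta(h-2)=T+\eta\big(q(m)-m-h+4\big).
\]
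At $T=T_0$ the right side is at least $\eta\big(\frac{1+2\lambda}{1+\lambda}q(m)-2m+4\big)$. If $T_0>0$, take $T$ close to $T_0$ and $\xi$ small. If $T_0\le0$, then $\frac{\lambda}{1+\lambda}q(m)\le m-h$, and it suffices to use $z=0$, for which $c(0)=\eta q(m)$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:features}}\label{app:features}

By rescaling the features, we may assume $\eta=1$ throughout. Given a ranking, let $p_a:=\frac{m+1}{2}-i$ when $a$ is in position $i$. Note that $\sum_a|p_a|=q(m)$.

\begin{proof}[Proof of Theorem~\ref{thm:features}(i)]
Let $\zeta$ be a vertex of the nonempty polytope
\[
\Big\{\zeta\in[-1,1]^{\gC}:\ \sum_a\zeta_a=0,\ \ \sum_a\zeta_ax_a=0\Big\}.
\]
Suppose $\zeta$ has $\alpha$ coordinates equal to $1$ and $\beta$ equal to $-1$. There are $k$ equations, so $\alpha+\beta\ge m-k$. Number the candidates so that $\zeta_1\ge\dots\ge\zeta_m$, and let $\sigma$ rank them in this order.

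The partial sums $S_i:=\zeta_1+\dots+\zeta_i$ form a concave sequence with $S_0=S_m=0$, so they are nonnegative. If $y=r_\theta+\eps$ meets the margins, then $\langle\zeta,r_\theta\rangle=0$ and summation by parts give
\[
\|\eps\|_1\ge\langle\zeta,\eps\rangle=\langle\zeta,y\rangle=\sum_{i=1}^{m-1}S_i(y_i-y_{i+1})\ge\sum_{i=1}^{m-1}S_i .
\]
The last sum is the area under the piecewise linear interpolation of the $S_i$. This concave function passes through $(0,0)$, $(\alpha,\alpha)$, $(m-\beta,\beta)$ and $(m,0)$. Its area is therefore at least
\[
\frac{\alpha^2+\beta^2+(m-\alpha-\beta)(\alpha+\beta)}{2}
=\frac{m^2-(m-\alpha-\beta)^2+(\alpha-\beta)^2}{4}\ge\frac{m^2-k^2}{4}.\qedhere
\]
\end{proof}

For part (ii) we use two published facts.

First, $N\ge k$ hyperplanes cut $\R^k$ into at most $\sum_{i\le k}\binom Ni\le(eN/k)^k$ open cells \citep{buck1943}. The same bound holds for the number of truth patterns of $N$ affine inequalities $f_i\ge0$. Indeed, after a small enough positive constant is added to every $f_i$, each of the original patterns is realized on an open cell.

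Second, for a uniformly random permutation $\sigma$ of $\{1,\dots,m\}$ and nonnegative functions $f_1,\dots,f_m$, Theorem~1.1 of \citet{carlen2006}, in the form of their inequality (1.4), states that
\begin{equation}\label{eq:cll}
\E\prod_{a=1}^mf_a(\sigma(a))\le\prod_{a=1}^m\big(\E f_a(\sigma(a))^2\big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:features}(ii)]
Define $\psi(p,t):=\min\{\operatorname{sgn}(p)\,t,\ |p|\}$, with $\operatorname{sgn}(0)=0$.

\emph{Step 1: what the linear part can save.} Suppose $y=r_\theta+\eps$ meets the margins. Let $\bar y$ be the median of $y$, taken as the midpoint of the two middle values if $m$ is even. Then $\operatorname{sgn}(p_a)(y_a-\bar y)\ge|p_a|$ for all $a$. With $t_a:=r_\theta(a)-\bar y$, this gives
\[
|\eps_a|\ge\big(|p_a|-\operatorname{sgn}(p_a)t_a\big)_+=|p_a|-\psi(p_a,t_a).
\]
Hence $\|\eps\|_1\ge q(m)-\sum_a\psi(p_a,t_a)$.

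\emph{Step 2: discretization.} Put $h:=\lfloor m/2\rfloor$, and let $\hat t_a$ be $k\lfloor t_a/k\rfloor$ clipped to $[-h,h]$. The function $\psi$ is $1$-Lipschitz in $t$. Since $|p_a|\le h$, clipping does not decrease it. So
\begin{equation}\label{eq:save}
\|\eps\|_1\ge q(m)-mk-\sum_a\psi(p_a,\hat t_a).
\end{equation}
The vector $\hat t$ is determined by the truth values of $t_a\ge\ell k$, for $a\in\gC$ and integers $|\ell|\le\lceil h/k\rceil$. These are at most $m(m/k+3)\le4m^2/k$ affine inequalities in $(\theta,\bar y)\in\R^k$. Thus $\hat t$ lies in a set that depends only on the features and has size at most $(4em^2/k^2)^k\le(4m/k)^{2k}$. As $k,h\ge2$, each $\hat t_a$ is either $0$ or an integer with $2\le|\hat t_a|\le h$.

\emph{Step 3: one fixed vector.} Let $t$ be such a number, and let $p$ be uniform on the $m$ values $\frac{m+1}2-i$. For $v>0$ we have $\psi(v,t)+\psi(-v,t)=-(|t|-v)_+$. There are $h$ positive values of $p$, and the $i$-th smallest is at most $i$. Therefore
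\[
\E\,\psi(p,t)\le-\frac1m\sum_{i=1}^h(|t|-i)_+=-\frac{|t|(|t|-1)}{2m}\le-\frac{t^2}{4m}.
\]
Also $|\psi(p,t)|\le|t|\le m/2$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain
\[
\E\,e^{\psi(p,t)/(4m)}\le1-\frac{t^2}{16m^2}+\frac{t^2}{16m^2}=1 .
\]
By \eqref{eq:cll}, each fixed $\hat t$ satisfies $\E\exp\big(\frac1{8m}\sum_a\psi(p_a,\hat t_a)\big)\le1$.

\emph{Step 4: union bound.} By Markov's inequality, with probability at least $1-\delta$ all vectors $\hat t$ from Step 2 satisfy
\[
\sum_a\psi(p_a,\hat t_a)\le8m\Big(2k\ln\frac{4m}{k}+\ln\frac1\delta\Big).
\]
Substituting into \eqref{eq:save} and using $\ln(4m/k)\ge1$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:features}(iii)]
Give $d$ of the candidates the features $m\mathbf e_1,\dots,m\mathbf e_d$, where the $\mathbf e_i$ are the standard basis vectors. Call the other $m-d$ candidates \emph{ordinary}, and give them distinct features whose $\ell_1$ norms sum to at most $\min\{\xi,1\}$.

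Fix a ranking and a number $t$ with $|t|\le m/2$. The reward $y_a=p_a-t$ meets the margins. Since $|y_a|\le m$, some $\theta\in[-1,1]^d$ matches it exactly on the first $d$ candidates. Hence
\[
\|\eps^*_0\|_1\le\sum_{a\text{ ordinary}}|p_a-t|+\xi .
\]
If $t$ is a median of the ordinary $p_a$, the sum equals the total of their $j$ largest values minus the total of their $j$ smallest. This is at most $\sum_{i=1}^j(m+1-2i)=j(m-j)$. If instead $t=0$, the average of the sum over all rankings is $(m-d)q(m)/m$.
\end{proof}

\end{document}
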